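# Weighted Greedy Learning of Graphical Models: Optimal Sample Complexity in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a discrete graphical model on $p$ nodes with $q$ symbols, assuming only that each neighbor lowers the conditional entropy of a node by more than $\epsilon$. Under this condition, Ray, Sanghavi and Shakkottai showed that greedy algorithms succeed with $O(q^{2\log q/\epsilon}\epsilon^{-5}\log p)$ samples. We reduce the coefficient of $\log p$ to $(1+o(1))\,\epsilon^{-1}\log(q/\epsilon)$ as $\epsilon\to0$, and prove that this is optimal among all estimators, including the leading constant. For fixed $q$ and $\epsilon$, our algorithm runs in time $O(p^{2-c})$ with $c>0$. It needs no correlation decay, no positivity and no bound on the order of the interactions. The main device is a randomized greedy rule in which candidates gain weight by passing tests on successive blocks of data. A second algorithm attains the optimal coefficient up to an absolute constant in time $O(p^2n)$, where $n$ is the sample size. Each algorithm has one cost that is independent of $p$ but at least exponential in $1/\epsilon$. For the recovery of a single neighborhood, we show that such a cost is unavoidable if sparse noisy parity is hard.**

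## I. Introduction

The graph of a Markov random field records which variables interact directly, and estimating it from samples is a basic problem in high-dimensional statistics. For trees, pairwise statistics are enough [2]. In a graph with short cycles, the variable most informative about a node need not be its neighbor. A greedy method must therefore accept some wrong nodes and remove them later.

Ray, Sanghavi and Shakkottai [1] proved that this strategy works for every discrete model satisfying a non-degeneracy condition with parameter $\epsilon$. The best sample bound in their main theorem [1, Theorem 3] is of order $q^{2\log q/\epsilon}\epsilon^{-5}\log(p/\delta)$, where $\delta$ is the error probability. We determine the right coefficient of $\log(p/\delta)$ under the same condition, and attain it without examining all pairs of nodes.

### A. Main Contributions

All logarithms are natural. Throughout,
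$$L=\frac{\log q}{\epsilon},\qquad \Lambda=\log\frac q\epsilon,\qquad \Gamma=\frac{\Lambda}{\epsilon},$$
and $\Delta$ is the maximum degree, which our algorithms do not need to know.

- The *weighted greedy algorithm with selection* recovers the graph from
$$(1+O(\Lambda^{-1/3}))\,\Gamma\log(p/\delta)+O\big((\Delta+1)q^{\Delta+1}\Lambda\Gamma\big)$$
samples, a bound that is nearly linear in $1/\epsilon$. For fixed $q$ and $\epsilon$, its run-time is subquadratic in $p$ (Theorem 1).
- The *weighted greedy algorithm with pruning* uses $n=O(\Gamma\log(p/\delta)+q^{1.6L+2})$ samples and $O(p^2n)$ time, with absolute implied constants (Theorem 2).
- Every estimator needs $(\Gamma-1)\log(p/(12\delta))$ samples, even when $\Delta\le1$ (Theorem 3).
- If sparse noisy parity is hard, an algorithm that uses non-degeneracy only at the node being learned must pay a cost at least exponential in $1/\epsilon$, in samples or in time (Theorem 4).

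### B. Related Work

Earlier methods are based on search and testing, on convex optimization, or on greedy selection.

Exhaustive search handles general bounded-degree models with $O(\log p)$ samples and $p^{O(\Delta)}$ time [3]. Csiszár and Talata [4] estimate neighborhoods by minimizing a penalized likelihood. Gao, Wang and Aragam [5] obtain minimax rates, up to constants, for polyforests under a faithfulness condition. There each test conditions on at most one node. The cost of a single conditional mutual information test is studied in [6], [7].

Convex and online optimization methods [8]–[10] learn parametric models with bounded interactions. They do not assume our non-degeneracy condition, so their guarantees are not comparable with ours. The exponent of $p$ in their run-time grows with the order of the interactions.

Growing a candidate set and then shrinking it goes back to Margaritis and Thrun [11]. Netrapalli et al. [12] analyzed the conditional entropy rule for graphs of large girth, and [1], the work closest to ours, removed the girth assumption. Bresler [13] and Hamilton, Koehler and Moitra [14] showed that bounded interactions give enough conditional information for greedy methods to work. Their sample bounds multiply $\log p$ by a factor doubly exponential in $\Delta$. Gao and Aragam [15] give finite-sample bounds for forward selection, chiefly under a condition that excludes wrong selections.

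We borrow several tools. The entropy bound on the number of informative steps appears in [1], [13]. Comparing one item's weight with the total weight is the argument of Littlestone and Warmuth [16], and our rule is especially close in spirit to Clarkson's reweighting method [17]. Grouping variables by short strings of samples comes from work on the light bulb problem [18]; see also [19]. Lemma 1 combines the Gallager–Sibson use of Hölder's inequality (see [20]) with a divergence comparison of the kind used in [22]. The selection step follows [4], [21]. Our contribution is the growth rule, its analysis in Lemma 3, and the resulting sharp bounds.

Section II fixes notation, Section III describes the algorithms, and Section IV states the assumption. The results are in Section V, and Section VI compares them with earlier ones. Proofs are in the Appendix.

## II. Brief Review: Graphical Models

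Let $X=(X_i)_{i\in V}$ have distribution $P$ on $\mathcal X^p$, where $|V|=p\ge2$ and $|\mathcal X|=q\ge2$. Let $G$ be a graph on $V$, and let $\mathcal N_i$ be the neighborhood of $i$. We use only the local Markov property
$$P(X_i\mid X_{V\setminus i})=P(X_i\mid X_{\mathcal N_i}).\tag{1}$$

**Graphical model selection:** The task is to output $G$ from $n$ independent samples of $X$.

We write $\widehat H$ and $\widehat I$ for entropy and mutual information under the empirical distribution. As in [1], arithmetic operations and comparisons take unit time. So do logarithms, exponentials and random draws.

| Algorithm | Samples | Time |
|---|---|---|
| $GreedyP$ [1] | $O(q^{2L}\epsilon^{-5}\log p)$ | $O(p^2n/\epsilon)$ |
| $WGreedyP$ | $O(\Gamma\log p+q^{1.6L+2})$ | $O(p^2n)$ |
| $WGreedyS$ | $(1+O(\Lambda^{-1/3}))\Gamma\log p+O((\Delta+1)q^{\Delta+1}\Lambda\Gamma)$ | $O_{q,\epsilon}(p^{2-c})$ |
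| Any estimator | at least $(\Gamma-1)(\log p-O(1))$ | unrestricted |

TABLE I: Guarantees under non-degeneracy alone, for a constant error probability.

## III. Greedy Algorithms

**Main idea:** A greedy run can last about $L$ steps. Making every step reliable against all $p$ candidates costs $\log p$ once per step. We instead allow individual steps to fail and let evidence accumulate over the run. Both algorithms first grow a small set containing $\mathcal N_i$ and then extract $\mathcal N_i$ from it.

### A. Weighted Growth

Split the first $Tm$ samples into $T$ blocks of length $m$, and let $\widehat I_t$ be computed from block $t$.

**Algorithm 1** $Grow(i;T,m,\tau,\lambda)$

1. Set $A\leftarrow\emptyset$, and $w_j\leftarrow1$ for all $j\ne i$.
2. For $t=1,\dots,T$:
   - Let $\Pi=\{j\notin A\cup\{i\}:\widehat I_t(X_i;X_j\mid X_A)\ge\tau\}$. These nodes *pass*.
   - If $|\Pi|>pe^{-\lambda}$, call the round *crowded* and add a uniformly random member of $\Pi$ to $A$.
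   - If $0<|\Pi|\le pe^{-\lambda}$, add to $A$ one member $j$ of $\Pi$, drawn with probability proportional to $w_j$. Then multiply the weight of every member of $\Pi$ by $e^\lambda$.
3. Return $A$.

A neighbor that has not been added keeps passing, so its weight grows. On the other hand, a round that is crowded, or that greatly increases the total weight, is likely to add an informative node. This can happen only a bounded number of times. Since no weight can exceed the total, every neighbor is eventually added.

### B. Weighted Greedy Algorithm with Selection

Put $\delta_0=\delta/(6p)$ and $\kappa=\log(p/\delta_0)$. Using all $n$ samples, define
$$\Phi_i(B)=n\widehat H(X_i\mid X_B)+\kappa|B|+2q^{|B|+1}\log(n+1).$$

**Algorithm 2** $WGreedyS(\epsilon,\delta)$. For each $i\in V$:

1. If $p\ge p_0(q,\epsilon)$, let $A$ be the output of $Grow$. Otherwise let $A=V\setminus i$.
2. Output a minimizer of $\Phi_i(B)$ over $B\subseteq A$ with $|B|\le L$.

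In both cases, $|A|$ is bounded in terms of $q$ and $\epsilon$. The two steps share their samples, which matters for the leading constant.

### C. Weighted Greedy Algorithm with Pruning

**Algorithm 3** $WGreedyP(\epsilon,\delta)$. For each $i\in V$:

1. Let $A$ be the output of $Grow$.
2. Using $Tm$ further samples, output $\{j\in A:\widehat I(X_i;X_j\mid X_{A\setminus j})\ge\tau\}$.

The parameters of both algorithms depend only on $p,q,\epsilon,\delta$. They are set in the proofs of Theorems 1 and 2.

## IV. Sufficient Condition for Markov Graph Recovery

Our only assumption is condition (A1) of [1], written in terms of mutual information.

**(A1) Non-degeneracy:** For every $i\in V$, $j\in\mathcal N_i$ and $A\subseteq V\setminus\{i,j\}$,
$$I(X_i;X_j\mid X_A)>\epsilon.$$

By the chain rule, (A1) gives
$$I(X_i;X_J\mid X_{V\setminus(J\cup\{i\})})\ge|J|\epsilon\qquad\text{for all }J\subseteq\mathcal N_i.\tag{2}$$
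In particular, $\Delta\le L$. We assume $\epsilon<\log q$, since otherwise $G$ has no edges. Then $\Lambda>1$, $\log L\le\Lambda$, $\log q\le2\Lambda$ and $\Gamma>1/2$.

## V. Main Result

We begin with four lemmas. For $s,\eta\in(0,1)$ and $\tau,\gamma,v,\rho>0$, define
$$\alpha=\frac{(1-s)(1-\eta)\epsilon}{\Lambda+\log(1/\eta)+1/s},\qquad
\beta=v\left[\frac{\tau}{1+v}-\Big(q+\frac1\rho\Big)^{v}(\gamma+q\rho)\right].$$

The first lemma bounds the chance that a predictor does well while ignoring relevant variables.

**Lemma 1** *Let $(Y_t,U_t,Z_t)_{t\le m}$ be independent copies of a finite-valued triple with $Y\in\mathcal X$ and $I(Y;U\mid Z)\ge k\epsilon$, where $k\ge1$. Let $Q\ge0$ satisfy $\sum_{y^m}Q(y^m\mid z^m)\le1$ for all $z^m$. Then for every real $u$,*
$$\mathbb P\Big(Q(Y^m\mid Z^m)\ge e^{-u}\prod_tP(Y_t\mid U_t,Z_t)\Big)\le e^{su-mk\alpha}.$$

In the next three lemmas, a node $i$ is fixed, and (1) and (A1) are needed only at $i$.

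**Lemma 2** *Fix $A\subseteq V\setminus i$ with $|A|<T$, and fix $j\notin A\cup\{i\}$. Let $\widehat I=\widehat I(X_i;X_j\mid X_A)$ be computed from $m$ samples, and put $D_m=q^{T+1}\log(m+1)$.*

*(a) If $j\in\mathcal N_i$, then $\mathbb P(\widehat I<\tau)\le e^{D_m-m(\alpha-s\tau)}$.*

*(b) If $I(X_i;X_j\mid X_A)\le\gamma$, then $\mathbb P(\widehat I\ge\tau)\le e^{D_m-m\beta}$.*

The following lemma is the central step. In it, $\log p$ is charged once for the whole run.

**Lemma 3** *Let $a,\lambda>0$. Suppose that, for all $A$ and $j$, the probabilities in Lemma 2(a) and 2(b) are at most $e^{-a}$ and $e^{-2\lambda}$ respectively. If*
$$T\ge\frac{\log q}{\gamma}+\frac{\log(L/\delta_0)+T}{a}+\frac{\log(p/\delta_0)+2T}{\lambda},\tag{3}$$
*then the output of $Grow$ contains $\mathcal N_i$ with probability at least $1-2\delta_0$.*

**Lemma 4** *If*
$$n\alpha\ge\log(L/\delta_0)+s\kappa+2sq^{|\mathcal N_i|+1}\log(n+1),\tag{4}$$
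*then with probability at least $1-4\delta_0$, the set $\mathcal N_i$ is the unique minimizer of $\Phi_i$ over all subsets of $V\setminus i$.*

We now state the main theorem. Below, $C$ denotes an absolute constant and $0<\delta\le1/2$.

**Theorem 1** *Suppose (1) and (A1) hold.*

*1) **Sample complexity:** $WGreedyS$ recovers $G$ with probability at least $1-\delta$ whenever*
$$n\ge\big(1+C\Lambda^{-1/3}\big)\frac{\log(q/\epsilon)}{\epsilon}\log\frac p\delta+C(\Delta+1)q^{\Delta+1}\frac{\log^2(q/\epsilon)}{\epsilon}.\tag{5}$$

*2) **Run-time:** If also $\delta\ge1/p$, it can be implemented in worst-case time $K(p^{2-c}+pn)$, where $K$ and $c>0$ depend only on $q$ and $\epsilon$.*

In our proof, $1/c$ is polynomial in $q/\epsilon$, but $K$ is doubly exponential in a power of $q/\epsilon$, because of the exhaustive search when $p<p_0$. The next theorem has no such constant.

**Theorem 2** *Suppose (1) and (A1) hold. $WGreedyP$ recovers $G$ with probability at least $1-\delta$, using*
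$$n\le C\Big(\Gamma\log\frac p\delta+q^{1.6L+2}\Big)$$
*samples and $O(p^2n)$ time. If sets $S_i\supseteq\mathcal N_i$ of size at most $\xi$ are given, as in [1], the time is $O(p\xi n)$.*

**Theorem 3 (Lower bound)** *Let $\epsilon\le1/4$. Suppose an estimator recovers $G$ from $n$ samples, with probability at least $1-\delta$, in every strictly positive model satisfying (1), (A1) and $\Delta\le1$. Then*
$$n\ge(\Gamma-1)\log\frac{p}{12\delta}.$$

Let $n^*$ be the minimax sample complexity over all models satisfying (1) and (A1). Since $\Delta\le L$, Theorems 1 and 3 show that, for fixed $q$, $\delta$ and $\epsilon\le1/4$,
$$\Gamma-1\le\liminf_{p\to\infty}\frac{n^*}{\log p}\le\limsup_{p\to\infty}\frac{n^*}{\log p}\le(1+C\Lambda^{-1/3})\Gamma.$$
The ratio of the two ends tends to $1$ as $\epsilon\to0$, uniformly in $q$.

The last result concerns the costs that do not grow with $p$. In the *$k$-sparse noisy parity problem*, a set $N$ of size $k$ is unknown. A sample consists of a uniform $U\in\{\pm1\}^{p-1}$ and the label $\prod_{j\in N}U_j$, flipped with probability $1/10$. The known algorithms need time $p^{\Omega(k)}$; see [19]. We use the following weak form of the usual hardness conjecture.

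**(H)** There is no constant $b$ such that, for every fixed $k$, the set $N$ can be found with probability at least $1/2$ in time $O_k(p^b)$.

**Theorem 4 (Single-node hardness)** *Assume (H) and let $q=6$. Consider the task of finding $\mathcal N_i$ with probability at least $2/3$, given $\epsilon$, when $|\mathcal N_i|=k$ and (1) and (A1) are assumed only at $i$. There is no constant $b$ such that, for every fixed $k$, this can be done with $e^{o(1/\epsilon)}\log p$ samples in time $\exp(e^{o(1/\epsilon)})\,p^b$.*

Here $o(1/\epsilon)$ refers to $\epsilon\to0$, uniformly in $p$.

**Remark:** Our proofs recover $\mathcal N_i$ using the assumptions only at $i$. For guarantees of this kind, Theorem 4 shows that one cannot avoid both the exponential sample term of Theorem 2 and a doubly exponential time constant as in Theorem 1. We do not know whether using (A1) at all nodes jointly can avoid both.

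## VI. Performance Comparison

### A. Comparison with greedy algorithms

Theorem 3 of [1] multiplies $\log p$ by $q^{2L}\epsilon^{-5}$, and our theorems replace this factor by $\Gamma$. Part of the gain comes from concentration alone, since Lemma 2 separates the size of the contingency tables from the confidence level. However, a union bound over conditioning sets, or a fresh sample for each greedy step, still gives $L\Gamma\log p$. Weighted growth removes the extra factor $L=\log q/\epsilon$.

The screening step of [1] needs correlation decay and examines all pairs of nodes. Theorem 1 needs neither.

### B. Comparison with search and optimization based algorithms

By Theorem 3, even exhaustive search cannot improve our worst-case coefficient of $\log p$ by more than a factor $1+o(1)$. Unlike the optimal rates in [5], ours hold on arbitrary graphs and identify the leading constant.

Unlike [8]–[10], [13], [14], we allow zero probabilities and interactions of any order at no cost in the exponent of $p$. Those methods remain the appropriate ones for parametric models that violate (A1).

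### C. Which algorithm should be used?

$WGreedyS$ shows what is possible as $p$ grows, but its constants are far too large for practice. $WGreedyP$ is simpler and involves no search over subsets. We have not optimized the constants of either algorithm, and we report no simulations.

## Appendix

Write $Y=X_i$, $N=\mathcal N_i$ and $\ell=\log(p/\delta)$. For $m$ samples and $B\subseteq V\setminus i$, let
$$M_B=e^{-m\widehat H(Y\mid X_B)}=\max_\theta\prod_{t\le m}\theta(Y_t\mid X_{B,t}),\qquad \nu_B=(m+1)^{q^{|B|+1}}.$$
The maximum is over conditional distributions $\theta$. It is attained at the empirical one, which is determined by a table of counts. It may therefore be restricted to a fixed set of at most $\nu_B$ conditional distributions. In particular, for all values of the conditioning variables,
$$\sum_{y^m}M_B\le\nu_B.\tag{6}$$

### Lemma 1

*Proof:* Define the nonnegative functions
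$$d(x,x')=x\log(x/x')-x+x',\qquad f(x,x')=(1-s)x+sx'-x^{1-s}(x')^s.$$
We first show that, for $x\ge0$ and $x'>0$,
$$(1-s)\,d(x,x')\le\big(\log^+(x/x')+1/s\big)f(x,x').\tag{7}$$
By homogeneity, take $x'=1$. Both functions and their first derivatives vanish at $x=1$. Their second derivatives are $1/x$ and $s(1-s)x^{-1-s}$. This gives (7) for $x\le1$.

For $x=e^r>1$, put $\phi(r)=r-1+e^{-r}$. Then $d=x\phi(r)$ and $f=x(s\phi(r)-\phi(sr))$, so (7) is equivalent to
$$(1+sr)\phi(sr)\le s^2(1+r)\phi(r).$$
This holds because $(1+r)\phi(r)/r^2=1-\int_0^1te^{-rt}dt$ is increasing in $r$.

Next, let $\theta(y\mid z)$ be any conditional distribution. Write $P=P(y\mid U,Z)$ and $\theta=\theta(y\mid Z)$. Put $\zeta=\eta\epsilon/q<1$ and $\theta'=\max(\theta,\zeta)$. We claim that
$$d(P,\theta')\le\frac{\log(1/\zeta)+1/s}{1-s}f(P,\theta)+\zeta.\tag{8}$$
There are three cases.

- If $\theta\ge\zeta$, the claim follows from (7).
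- If $\theta<\zeta<P$, apply (7) to $(P,\zeta)$ and note that $f(P,\cdot)$ decreases on $[0,P]$.
- If $\theta<\zeta$ and $P\le\zeta$, then $d(P,\zeta)\le\zeta$.

Moreover,
$$\mathbb E\sum_yd(P,\theta')=I(Y;U\mid Z)+\mathbb E\sum_yd(P(y\mid Z),\theta')\ge k\epsilon.$$
Sum (8) over $y$ and take expectations. Since $k-\eta\ge k(1-\eta)$, we get $\mathbb E\sum_yf(P,\theta)\ge k\alpha$, that is,
$$\mathbb E\sum_yP^{1-s}\theta^s\le1-k\alpha.\tag{9}$$

Finally, let $g(y,z)=\mathbb E[P(y\mid U,Z)^{1-s}\mid Z=z]$ and $\bar g(z)=\big(\sum_yg(y,z)^{1/(1-s)}\big)^{1-s}$. Hölder's inequality gives
$$\mathbb E\left(\frac{Q(Y^m\mid Z^m)}{\prod_tP(Y_t\mid U_t,Z_t)}\right)^s=\mathbb E\sum_{y^m}Q(y^m\mid Z^m)^s\prod_tg(y_t,Z_t)\le(\mathbb E\bar g(Z))^m.$$
For $\theta(y\mid z)\propto g(y,z)^{1/(1-s)}$, the left side of (9) equals $\mathbb E\bar g(Z)$. The last display is therefore at most $e^{-mk\alpha}$, and Markov's inequality completes the proof. ■

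### Lemma 2

*Proof:* Put $B=A\cup\{j\}$, so that $e^{m\widehat I}=M_B/M_A$.

(a) If $\widehat I<\tau$, then
$$M_A/\nu_A\ge e^{-m\tau-D_m}\prod_tP(Y_t\mid X_{B,t}).$$
By (6) and (A1), Lemma 1 applies with $Q=M_A/\nu_A$, $U=X_j$, $Z=X_A$ and $k=1$. This gives the bound.

(b) Write $P=P(y\mid X_B)$ and $Q=(P(y\mid X_A)+\rho)/(1+q\rho)$. Then
$$P/Q\le R:=q+1/\rho,\qquad \mathbb E\sum_yd(P,Q)\le\gamma+q\rho.$$
For $0\le x\le R$, a comparison of second derivatives gives
$$x^{1+v}-1-(1+v)(x-1)\le v(1+v)R^v\,d(x,1).$$
Substitute $x=P/Q$, multiply by $Q$, sum over $y$ and take expectations. With the conditional distributions now evaluated at $Y$, this gives
$$\mathbb E(P/Q)^v\le1+v(1+v)R^v(\gamma+q\rho).$$
Let $\sigma=v/(1+v)$. For any fixed $\theta(y\mid x_B)$, we have $\mathbb E[\theta/P]\le1$. Hölder's inequality therefore yields
$$\mathbb E(\theta/Q)^\sigma\le(\mathbb E[\theta/P])^\sigma\big(\mathbb E(P/Q)^v\big)^{1-\sigma}\le e^{vR^v(\gamma+q\rho)}.$$
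By Markov's inequality, the product of $\theta/Q$ over the $m$ samples reaches $e^{m\tau}$ with probability at most $e^{-m\beta}$.

If $\widehat I\ge\tau$, then $M_B\ge e^{m\tau}M_A\ge e^{m\tau}\prod_tQ(Y_t\mid X_{A,t})$. So the preceding event occurs for one of at most $\nu_B\le e^{D_m}$ fixed choices of $\theta$. ■

### Lemma 3

*Proof:* Let $A_t$ be the selected set after round $t$, and let $W_t=\sum_{j\ne i}w_j$ be the total weight at that time. Block $t$ is independent of the history before round $t$. That history determines the current weights and the set of *weak* nodes
$$\mathcal W_t=\{j\notin A_{t-1}\cup\{i\}:I(Y;X_j\mid X_{A_{t-1}})\le\gamma\}.$$
Here the information is the population quantity, evaluated at the realized set $A_{t-1}$.

*Growth of the total weight.* Put $R_t=e^\lambda$ in a crowded round and $R_t=W_t/W_{t-1}$ otherwise. Then $1\le R_t\le e^\lambda$, and $R_t=1$ if no node is added. Let $R_t'=R_t$ if round $t$ adds a weak node, and $R_t'=1$ otherwise.

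By the chain rule, the population gains of the added nodes sum to $I(Y;X_{A_T})\le\log q$. So at most $\log q/\gamma$ rounds add a node that is not weak, and
$$\prod_tR_t\le e^{\lambda\log q/\gamma}\prod_tR_t'.\tag{10}$$

Condition on the history and on block $t$. Write $w(\cdot)$ for the weight of a set before the update. In a crowded round, the mean of $R_t'-1$ is at most
$$e^\lambda\frac{|\Pi\cap\mathcal W_t|}{|\Pi|}\le\frac{e^{2\lambda}}p|\Pi\cap\mathcal W_t|.$$
In any other round with $\Pi\ne\emptyset$, it equals
$$(e^\lambda-1)\frac{w(\Pi)}{W_{t-1}}\cdot\frac{w(\Pi\cap\mathcal W_t)}{w(\Pi)}\le e^\lambda\frac{w(\Pi\cap\mathcal W_t)}{W_{t-1}}.$$
Given the history, each weak node passes with probability at most $e^{-2\lambda}$. Each right side therefore has conditional mean at most $1$, and $R_t'$ has conditional mean at most $3$. Thus $\mathbb E\prod_tR_t'\le3^T$, and with probability at least $1-\delta_0$,
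$$\prod_tR_t'<e^{2T}/\delta_0.\tag{11}$$

*Missed tests.* For $j\in N$, let $c_j$ count the rounds in which $j\notin A_{t-1}$ and $j$ does not pass. Given the history, each round contributes with probability at most $e^{-a}$, so $\mathbb Ee^{ac_j}\le2^T$. Since $|N|\le L$, with probability at least $1-\delta_0$,
$$c_j<\frac{\log(L/\delta_0)+T}{a}\qquad\text{for all }j\in N.\tag{12}$$

*Conclusion.* Suppose that (11) and (12) hold and that some $j\in N$ is never added. If there are $z$ crowded rounds, its final weight satisfies
$$e^{\lambda(T-c_j-z)}\le w_j\le W_T\le p\,e^{-\lambda z}\prod_tR_t.$$
Taking logarithms and using (10)–(12) contradicts (3). ■

### Lemma 4

*Proof:* Here $M_B$ and $\nu_B$ refer to all $n$ samples. Let $P^n=\prod_tP(Y_t\mid X_{N,t})$, so that $M_N\ge P^n$. If $\Phi_i(B)\le\Phi_i(N)$, then
$$e^{-\kappa|B\setminus N|}\nu_B^{-2}M_B\ge e^{-\kappa|N\setminus B|}\nu_N^{-2}P^n.\tag{13}$$

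First let $B\supsetneq N$. Then $\nu_B\ge\nu_N^2$, so (13) implies $M_B/(\nu_BP^n)\ge e^{\kappa|B\setminus N|}$. By (1) and (6), the left side has mean at most $1$. The probability that (13) holds for some such $B$ is therefore at most
$$(1+e^{-\kappa})^p-1\le e^{\delta_0}-1\le2\delta_0.$$

Next fix $J\subseteq N$ with $|J|=k\ge1$, and set
$$Q_J=\sum_{B:\,N\setminus B=J}e^{-\kappa|B\setminus N|}\nu_B^{-2}M_B.$$
This depends only on the samples of $Y$ and of $Z=X_{V\setminus(J\cup\{i\})}$. By (6) and $\nu_B\ge4$, its sum over $y^n$ is at most $(1+e^{-\kappa})^p/4<1$.

If (13) holds for some $B$ with $N\setminus B=J$, then $Q_J\ge e^{-k\kappa}\nu_N^{-2}P^n$. By (1) and (2), Lemma 1 applies with $U=X_J$. Together with (4), it bounds the probability of this event by
$$\exp(sk\kappa+2s\log\nu_N-nk\alpha)\le(\delta_0/L)^k.$$
Summing over nonempty $J$ gives at most $(1+\delta_0/L)^{|N|}-1\le2\delta_0$. ■

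### Theorem 1

*Proof:* Put $\omega=\Lambda^{-1/3}\in(0,1)$ and choose
$$s=\eta=\frac{\omega^2}2,\qquad\tau=\frac{\omega^2\epsilon}{20},\qquad v=\frac12,\qquad\rho=\Big(\frac{\tau}{20q}\Big)^2,\qquad\gamma=q\rho.$$

*Error exponents.* Since $\log(1/\eta)+1/s\le2/s=4\omega\Lambda$,
$$\alpha\ge\frac{(1-\omega/2)^2}{(1+4\omega)\Gamma}\ge\frac1{20\Gamma}.$$
Thus $s\tau=\omega/(40\Gamma)\le\omega\alpha/2$. Using $(1-\omega/2)^{-1}\le1+\omega$, we get
$$\frac1\alpha\le\frac1{\alpha-s\tau}\le(1+\omega)^3(1+4\omega)\Gamma\le(1+39\omega)\Gamma.\tag{14}$$
Also $\rho\le1/q$, so $(q+1/\rho)^{1/2}(\gamma+q\rho)\le2\sqrt2\,q\sqrt\rho\le\tau/6$. Hence $\beta\ge\tau/4$ and
$$1/\beta\le80\omega\Gamma.\tag{15}$$

*Growth.* Set
$$T=\Big\lceil\frac{2\log q}{\omega\gamma}\Big\rceil,\qquad m=\Big\lfloor\frac{(1+720\omega)\Gamma\ell}{T}\Big\rfloor,$$
$$a=m(\alpha-s\tau)-D_m,\qquad\lambda=\frac{m\beta-D_m}2.$$
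For $C\ge720$, condition (5) gives $Tm\le n$.

Now let $p\to\infty$ with $q$ and $\epsilon$ fixed. Then $T$ is fixed, and the following estimates hold uniformly in $\delta$:
$$D_m=o(m),\qquad\log(L/\delta_0)=\ell+O(1),\qquad\log(p/\delta_0)\le2\ell+O(1).$$
In particular, $a$ and $\lambda$ are eventually positive. By (14) and (15), the last two terms of (3) sum to at most
$$(1+o(1))\frac{\ell}{m}\Big(\frac1{\alpha-s\tau}+\frac4\beta\Big)\le(1+o(1))\,T\,\frac{1+359\omega}{1+720\omega}.$$
The last fraction is strictly less than $1/(1+\omega)\le1-\omega/2$. The first term of (3) is at most $\omega T/2$. So (3) holds for all $p$ beyond a threshold, which we take as $p_0(q,\epsilon)$.

For $p\ge p_0$, Lemmas 2 and 3 give $N\subseteq A$ with probability at least $1-2\delta_0$. For $p<p_0$, the inclusion holds by definition.

*Selection.* We have $\log(L/\delta_0)+s\kappa\le(1+\omega)\ell+4\Lambda$. Put $y=80\Gamma q^{\Delta+1}\ge1$. By (14) and the inequality $y\log(n+1)\le n+y\log y$,
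$$\frac{2sq^{\Delta+1}\log(n+1)}\alpha\le\frac\omega2\,(n+y\log y).$$
So (4) holds as soon as
$$(1-\omega/2)\,n\ge(1+39\omega)\Gamma\big((1+\omega)\ell+4\Lambda\big)+y\log y.$$
Since $\log y=O((\Delta+1)\Lambda)$, this follows from (5) for a large enough absolute constant $C$.

Lemma 4 covers all subsets at once, so the dependence of $A$ on the samples causes no difficulty. Each node fails with probability at most $6\delta_0=\delta/p$. A union bound proves part 1.

*Run-time.* In this part, implied constants may depend on $q$ and $\epsilon$. Selection costs $O(n)$ per node, since $|A|\le\max(T,p_0)$. It remains to implement $Grow$ for $p\ge p_0$.

Our choices give $T\ge320000\,\Gamma\log q$. Since $\delta\ge1/p$, we have $\ell\le2\log p$, and therefore $q^m\le\sqrt p$. In addition, (3) gives $\lambda\ge(\log p)/T$.

For each block, sort the $p$ variables into buckets according to their strings of $m$ observed symbols. This is done once for all nodes, in time $O(pn)$. There are at most $\sqrt p$ buckets per block.

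Given $i$ and $A$, the statistic $\widehat I_t(X_i;X_j\mid X_A)$ depends on $j$ only through its bucket. One test per bucket therefore represents $\Pi$ as a union of buckets, less the at most $T$ nodes of $A\cup\{i\}$. This takes time $O(\sqrt p\log p)$. In the same time we can compute $|\Pi|$ and draw a uniform member of $\Pi$, which is all that a crowded round requires.

In any other round, $|\Pi|\le p^{1-1/T}$. We list $\Pi$, draw from it and update its weights directly. A single weight array serves all nodes, and only the modified entries are reset between nodes.

The total time is $O(pn+p^{3/2}\log p+p^{2-1/T})$. Since $T\ge3$, part 2 follows with $c=1/T$. ■

### Theorem 2

*Proof:* Choose
$$\gamma=0.8\epsilon,\qquad\tau=0.9\epsilon,\qquad s=v=\frac1{1000\Lambda},\qquad\eta=0.01,\qquad\rho=\frac{\epsilon}{100q}.$$
Then $\alpha\ge0.98s\epsilon$. Since $q+1/\rho\le101e^{2\Lambda}\le e^{7\Lambda}$, we also have
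$$\beta\ge v\epsilon\,(0.9/1.001-0.81e^{0.007})\ge0.08v\epsilon.$$
So both $\alpha-s\tau$ and $\beta$ are at least $c_0/\Gamma$, where $c_0=8\cdot10^{-5}$.

Let $T=\lceil1.5L\rceil$ and $a=\lambda=24+12T^{-1}\log(pL/\delta_0)$. Let $m$ be the least positive integer with $c_0m/\Gamma\ge2\lambda+D_m$. Both error probabilities in Lemma 2 are then at most $e^{-2\lambda}$. The three terms of (3) are at most $5T/6$, $T/12$ and $T/12$. Hence $N\subseteq A$ with probability at least $1-2\delta_0$.

Condition on such a set $A$. By (1), each $j\in A\setminus N$ has $I(Y;X_j\mid X_{A\setminus j})=0$. The pruning tests use $Tm$ fresh samples, and $D_{Tm}\le TD_m$. By Lemma 2, the probability that any of them errs is at most $Te^{-2\lambda T}\le\delta_0$. A union bound over $i$ proves correctness.

The definition of $m$ gives $m=O(\Gamma\lambda+\Gamma\Lambda Tq^{T+1})$, so
$$n=2Tm=O\big(\Gamma\ell+\Gamma\Lambda T^2q^{1.5L+2}\big).$$
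Since $\Lambda=O(L\log q)$, we have $\Gamma\Lambda T^2=O(L^5\log q)=O(q^{0.1L})$. This proves the sample bound.

Every count table has at most $q^{T+1}\le m$ cells. In each round, encode the value of $X_A$ in each sample as an integer, at cost $O(|A|m)$. Each test then costs $O(m)$. Pruning costs $O(|A|n)$, since the code for $A\setminus j$ is obtained by deleting one digit. The time per node is thus $O(pn)$.

Restricting the candidates to $S_i$ leaves the proof of Lemma 3 unchanged and reduces the time per node to $O(\xi n)$. ■

### Theorem 3

*Proof:* Here $\Lambda>2$. Put $\pi=1/\Gamma<1$. Let $\mu$ give mass $1-\pi$ to a symbol $0$ and spread mass $\pi$ evenly over the other symbols. Then
$$H(\mu)>\pi\log\frac{q-1}{\pi}=\frac\epsilon\Lambda\log\frac{(q-1)\Lambda}{\epsilon}\ge\epsilon.$$

Fix $\lfloor p/2\rfloor$ disjoint pairs of nodes, and make each pair an edge independently with probability $1/2$. The two ends of an edge carry the same symbol, drawn from $\mu$ independently across edges. All other variables equal $0$. Each resulting model satisfies (1) and (A1).

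Resampling each coordinate uniformly with a small probability makes these models strictly positive, while preserving their graphs and (A1). For fixed $n$, the error of an estimator is continuous in the resampling probability. The assumed guarantee therefore also holds for the unperturbed models.

The best test for one pair declares an edge exactly when a nonzero symbol is seen. It succeeds with probability $1-\frac12(1-\pi)^n$. The posterior factorizes over the pairs, so
$$1-\delta\le\Big(1-\tfrac12(1-\pi)^n\Big)^{\lfloor p/2\rfloor}\le\exp\Big(-\frac p6(1-\pi)^n\Big).$$
Since $-\log(1-\delta)\le2\delta$, we get $(1-\pi)^n\le12\delta/p$. The theorem follows from $-\log(1-\pi)\le1/(\Gamma-1)$. ■

### Theorem 4

*Proof:* Fix $k$ and a set $N\subseteq[p-1]$ of size $k$, and let $p\to\infty$. Put
$$r=\lceil6\log_2\log p\rceil,\qquad R=2^r,\qquad t=30r,\qquad\epsilon=\frac1{7000r}.$$

*The model.* For a table $F\in\{\pm1\}^{R\times(p-1)}$, define a distribution $P_F$ as follows. Draw $W$ uniformly from $[R]$, and draw independent signs $e_j,e,e'$, each of mean $1/2$. Set
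$$U_j=F_{Wj}e_j,\qquad\chi=\prod_{j\in N}U_j,\qquad Y=\chi e,\qquad Y'=\chi e'.$$
Independently for each $j$, let $U_j'=Y'$ with probability $1/(2t)$, and $U_j'=0$ otherwise. The observed variables are $Y$ and $X_j=(U_j,U_j')$, each taking at most six values. Property (1) holds at $Y$ with neighborhood $N$.

We show that (A1) holds at $Y$ for a $1-o(1)$ fraction of the tables. We use the following consequence of Pinsker's inequality: the mutual information of two signs is at least half their squared covariance. Let $j\in N$ and $j\notin A$.

*Small sets.* Suppose $|A|<t$. With probability at least $1/2$, all $U_l'$ with $l\in A$ are zero. The erasures are independent of everything else, so
$$I(Y;X_j\mid X_A)\ge\frac1{2t}I(Y;Y'\mid X_A)\ge\frac1{4t}I(Y;Y'\mid U_A).$$
The factor $e_j$ ensures that $|\mathbb E[\chi\mid U_A]|\le1/2$. Hence
$$\operatorname{Cov}(Y,Y'\mid U_A)=\tfrac14\operatorname{Var}(\chi\mid U_A)\ge\tfrac3{16}.$$
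It follows that $I(Y;X_j\mid X_A)\ge9/(2048t)>\epsilon$.

*Large sets.* Let $F$ be uniformly random. For $|A|=t$, the optimal probability of decoding $W$ from $U_A$ is
$$\sigma_A(F)=\frac1R\sum_u\max_wP_F(U_A=u\mid W=w).$$
The Bhattacharyya union bound gives
$$\mathbb E(1-\sigma_A)\le R\Big(\frac12+\frac{\sqrt3}4\Big)^t\le\frac1R.$$
Changing one row of $F$ changes $\sigma_A$ by at most $1/R$. By McDiarmid's inequality, $1-\sigma_A>2R^{-1/4}$ has probability at most $e^{-2\sqrt R}$.

There are at most $p^t$ sets of size $t$, and $\sqrt R\ge\log^3p$. By a union bound and Fano's inequality, a $1-o(1)$ fraction of the tables satisfy $H(W\mid U_A)=o(1)$ uniformly over all $|A|\ge t$. For these tables and sets,
$$I(Y;X_j\mid X_A)\ge I(Y;U_j\mid X_A,W)-o(1).\tag{16}$$

Given $(W,U_A)$, the sign $U_j$ has mean $\pm1/2$. It is independent of $\prod_{l\in N\setminus j}U_l$, whose mean has absolute value at least $2^{1-k}$. So the conditional covariance of $U_j$ and $\chi$ has absolute value at least $\frac34\cdot2^{1-k}$.

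The variables $X_A$ may also reveal $Y'$. Conditioning on $Y'$ multiplies the two columns of the joint table of $(U_j,\chi)$ by $3/4$ and $1/4$, and divides the table by a number at most $3/4$. The covariance is four times the determinant of the table, so it retains at least a third of its magnitude.

Passing from $\chi$ to $Y$ halves the covariance. The right side of (16) is therefore at least $2^{-2k-5}-o(1)$, which exceeds $\epsilon$ for large $p$.

*The reduction.* Suppose algorithms as in the statement exist. At our value of $\epsilon$, the algorithm for $k$ uses $n=(\log p)^{1+o(1)}=o(\sqrt R)$ samples and time $p^{b+o(1)}$. The $n$ values of $W$ are distinct with probability $1-o(1)$. Given this event, and averaged over $F$, the $n$ vectors $U$ are independent and uniform.

From a parity sample $(U,Z)$, set $(Y,Y')$ equal to $(Z,Z)$, $(Z,-Z)$ or $(-Z,Z)$, with probabilities $5/8$, $3/16$ and $3/16$. The pair $(Y\chi,Y'\chi)$ is independent of $U$. Its entries have mean $1/2$ and their product has mean $1/4$, so it has the law of $(e,e')$. Generate the variables $U_j'$ from $Y'$ as above.

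The resulting $n$ samples are within total variation distance $o(1)$ of the mixture $\mathbb E_FP_F^{\otimes n}$. Running the algorithm on them, and stopping it at its time bound, finds $N$ with probability at least $2/3-o(1)$. The total time is $p^{\max(b,1)+o(1)}$ for every fixed $k$, which contradicts (H). ■
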